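# A Short Proof of Bootstrap Consistency for Randomized Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching speeds up matrix multiplication at the price of a random error. Lopes, Wang, and Mahoney (2019) proved that a multiplier bootstrap approximates the distribution of the largest entrywise error, for arbitrary input matrices. Their bound in the Lévy-Prohorov metric has order $t^{-1/8}$, where $t$ is the sketch size. We give a short, self-contained proof of this result for all three types of sketches that they consider. The proof uses one interpolation between the sketching error and its bootstrap counterpart, in which a symmetry cancels the third-order term. Crude moment bounds then suffice, and no high-dimensional central limit theorem, Gaussian comparison theorem, or truncation is needed. The same argument gives the rate $t^{-1/6}$ up to logarithmic factors, and it removes the dependence on the large dimension for Hadamard sketches.

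**Keywords:** matrix sketching, multiplier bootstrap, Lévy-Prohorov metric, exchangeable pairs

## 1. Introduction

Randomized algorithms in numerical linear algebra replace a large problem by a smaller random one (Drineas et al., 2006; Woodruff, 2014). To rely on such an algorithm, one needs to know how large its error is on the input at hand, and worst-case bounds are usually too loose for this purpose. For matrix multiplication, Lopes et al. (2019) showed that the error can be estimated by bootstrapping the sketches. This paper gives an elementary proof of their guarantee.

### 1.1 Randomized matrix multiplication

Fix $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times d'}$. A sketching method draws a random matrix $S\in\mathbb R^{t\times n}$ and returns $(SA)^T(SB)$ in place of $A^TB$. Its rescaled entrywise error is
$$
Z_t:=\sqrt t\,\big\|A^TS^TSB-A^TB\big\|_\infty ,
$$
where $\|\cdot\|_\infty$ denotes the largest absolute entry.

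### 1.2 Problem formulation

The multiplier bootstrap, recalled in Section 3, uses only $SA$ and $SB$ to generate a random variable $Z_t^\star$. The task is to show that, for most realizations of $S$, the conditional law $\mathcal L(Z_t^\star|S)$ is close to the law $\mathcal L(Z_t)$. No conditions may be placed on $A$ and $B$. In particular, entries of the error matrix may be perfectly correlated, or have zero variance.

### 1.3 Contributions

We prove Theorems 1 and 2 of Lopes et al. (2019) at full strength (Corollary 3). Their proof passes through an intermediate Gaussian maximum and imports two theorems of Chernozhukov et al. (2016), one for each side of the comparison. Applying those theorems takes estimates of truncated third moments, the Hanson-Wright and Bernstein inequalities, and Rosenthal's inequality with its optimal constant.

The proof here rests on three short lemmas, all proved in full. Beyond elementary inequalities, it uses only Khintchine's inequality, Gaussian integration by parts, and the trapezoid rule. It also gives somewhat stronger conclusions (Theorems 1 and 2).

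### 1.4 Related work

The individual techniques are known, and our contribution is the short route through them. The reduction to sums of random vectors, the choice of metric, and the conditioning on signs for Hadamard sketches come from Lopes et al. (2019). Log-sum-exp smoothing and Slepian's interpolation are standard tools for maxima (Chatterjee, 2005; Chernozhukov et al., 2013). Versions of Lemma 7 appear in Chernozhukov et al. (2016) and Deng and Zhang (2020).

The key cancellation is the symmetry argument of Fang and Koike (2022, Lemma 3.1 and Remark 1.5) for the exchangeable pairs of Stein (1986). Lemma 6 is an $\ell_\infty$ version of their smooth-function bound, derived here from the trapezoid rule. Exchangeable pairs have also been used for high-dimensional limit theorems with degenerate covariance by Cheng et al. (2022) and Imai and Koike (2025).

The closest general result is a coupling inequality of Koike (2021; Lemma 4.1 in the December 2019 preprint). The rate $t^{-1/6}$ could also be deduced from it, so we do not claim that exponent as a new phenomenon. Its proof combines a randomized Lindeberg method, truncation, an auxiliary wild bootstrap, and Stein kernels. More recently, much faster rates have been obtained for probabilities of rectangles under unrestricted correlations (Gao and Zhang, 2026; Lopes and Masini, 2026; see also Chernozhukov et al., 2026). These results concern a different metric, and the first two rely on a detailed analysis of the Gaussian measure of polyhedra.

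**Outline.** Section 2 sets up notation. Section 3 recalls the bootstrap and explains the idea of the proof. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

**Notation and terminology.** The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product of vectors or matrices. For a scalar random variable $V$, put $\|V\|_r=(\mathbb E|V|^r)^{1/r}$ and $\|V\|_{\psi_2}=\inf\{u>0:\mathbb E e^{V^2/u^2}\le 2\}$. For a smooth function $f$ on $\mathbb R^p$, put
$$
[f]_r:=\sup_x\sum_{j_1,\dots,j_r}\big|\partial_{j_1}\cdots\partial_{j_r}f(x)\big| .
$$
The letter $c$ is a positive absolute constant whose value can vary, and $a\lesssim b$ means $a\le cb$. Throughout,
$$
p:=dd',\qquad \lambda:=\max\{2,\log(2p)\},\qquad \nu:=\sqrt{\|A^TA\|_\infty\|B^TB\|_\infty}.
$$
If $a_j$ and $b_k$ are the columns of $A$ and $B$, then $\nu=\max_{j,k}|a_j||b_k|$.

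**Examples of sketching matrices.** Let $s_1,\dots,s_t\in\mathbb R^n$ be the rows of $\sqrt t\,S$, and let $e_l$ be the $l$th standard basis vector.

* **(a)** *Sub-Gaussian projection.* The entries of $\sqrt t\,S$ are i.i.d., with mean 0, variance 1, and $\psi_2$-norm bounded by an absolute constant.
* **(b)** *Length sampling.* The $s_i$ are i.i.d., and $s_i=e_l/\sqrt{\pi_l}$ with probability $\pi_l=|A^Te_l||B^Te_l|/N$. Here $N=\sum_l|A^Te_l||B^Te_l|>0$.
* **(c)** *Subsampled randomized Hadamard transform (SRHT).* We have $s_i=DH^Te_{l_i}$, where $H\in\{\pm1\}^{n\times n}$ is the Walsh-Hadamard matrix, so that $H^TH=nI_n$. The matrix $D$ is diagonal with i.i.d. uniform signs. The indices $l_i$ are i.i.d. uniform on $\{1,\dots,n\}$ and independent of $D$.

**Standard facts.** First, if $\eta_1,\dots,\eta_m$ are independent and centered with $\|\eta_l\|_{\psi_2}\lesssim1$, then Khintchine's inequality (Vershynin, 2012, Corollary 5.12) gives
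$$
\Big\|\sum_l v_l\eta_l\Big\|_r\lesssim\sqrt r\,|v|\qquad\text{for all } v\in\mathbb R^m,\ r\ge2. \tag{1}
$$
Second, let $G\sim\mathcal N(0,\Gamma)$, with $\Gamma$ possibly singular, and let $f$ be smooth with bounded first and second derivatives. Gaussian integration by parts gives
$$
\mathbb E\langle G,\nabla f(G)\rangle=\mathbb E\langle\Gamma,\nabla^2f(G)\rangle. \tag{2}
$$
Third, for $\varphi\in C^3[0,1]$, the trapezoid rule for $\int_0^1\varphi'$ gives
$$
\Big|\varphi(1)-\varphi(0)-\tfrac12\big(\varphi'(0)+\varphi'(1)\big)\Big|\le\tfrac1{12}\max_{[0,1]}|\varphi'''|. \tag{3}
$$

## 3. Methodology

### 3.1 The multiplier bootstrap

Let $\xi_1,\dots,\xi_t$ be i.i.d. $\mathcal N(0,1)$, independent of everything else. The rescaled bootstrap sample of Lopes et al. (2019) is
$$
Z_t^\star:=\Big\|\frac1{\sqrt t}\sum_{i=1}^t\xi_i\big(A^Ts_is_i^TB-A^TS^TSB\big)\Big\|_\infty .
$$
Given $S$, the matrix inside the norm is exactly Gaussian. So it is enough to compare a sum of independent vectors with a Gaussian vector whose covariance is slightly wrong.

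### 3.2 Intuition for the proof

For this informal discussion, ignore scale and logarithmic factors. Suppose that events are smoothed at resolution $\delta$. A third-order Taylor expansion leaves an error of $\delta^{-3}t^{-1/2}$, which equals $\delta$ when $\delta=t^{-1/8}$. This is exactly the target rate, so no logarithm can be wasted, and a delicate treatment of the remainder is needed.

Exchanging one summand with an independent copy cancels the third-order term. What remains is a covariance error $\delta^{-2}t^{-1/2}$, which the bootstrap incurs anyway, and a fourth-order error $\delta^{-4}t^{-1}$, which is its square. The balance is now at $\delta=t^{-1/6}$. The spare factor $t^{-1/24}$ pays for all the logarithms lost in crude estimates.

## 4. Main results

**Lévy-Prohorov (LP) metric.** For $E\subset\mathbb R$, let $E^\delta$ be the set of points at distance at most $\delta$ from $E$. For real random variables $U$ and $V$,
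$$
d_{\rm LP}(\mathcal L(U),\mathcal L(V)):=\inf\big\{\delta>0:\ \mathbb P(U\in E)\le\mathbb P(V\in E^\delta)+\delta\ \text{ for all Borel }E\big\}.
$$

### 4.1 Statements of results

The two theorems hold for all $A$, $B$, and $t$, with no relation among the dimensions.

**Theorem 1.** *For a sketch of type (a), with probability at least $1-\frac1{dd'}$,*
$$
d_{\rm LP}\big(\mathcal L(Z_t),\mathcal L(Z_t^\star|S)\big)\le\frac{c\,\nu^{2/3}\lambda^{7/6}}{t^{1/6}}.
$$
*For a sketch of type (b), with probability at least $1-\frac1{dd'}$,*
$$
d_{\rm LP}\big(\mathcal L(Z_t),\mathcal L(Z_t^\star|S)\big)\le\frac{c\,(\|A\|_F\|B\|_F)^{2/3}\lambda^{1/2}}{t^{1/6}}.
$$

**The SRHT case.** The rows of an SRHT matrix are independent once $D$ is given. As in Lopes et al. (2019), the target is therefore the conditional law of $Z_t$.

**Theorem 2.** *For a sketch of type (c), with probability at least $1-\frac1{dd'}$,*
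$$
d_{\rm LP}\big(\mathcal L(Z_t|D),\mathcal L(Z_t^\star|S)\big)\le\frac{c\,\nu^{2/3}\lambda^{7/6}}{t^{1/6}}.
$$

**Corollary 3** (Lopes et al., 2019, Theorems 1 and 2). *Suppose that $d,n\ge2$, that $d'\lesssim d$, and that $d^{1/\kappa}\lesssim t$ for an absolute constant $\kappa\ge1$. Let $h(x)=x^{1/2}+x^{3/4}$, and let $\mu$ equal $\nu$, $\|A\|_F\|B\|_F$, or $\nu\log n$ in case (a), (b), or (c), respectively. Then, with probability at least $1-\frac1{dd'}$, the corresponding distance in Theorem 1 or 2 is at most*
$$
\frac{c\,h(\mu)\sqrt{\log d}}{t^{1/8}}.
$$

**Remarks.** The growth conditions in the corollary are part of Assumption 1 of Lopes et al. (2019), and the other conditions on $t$ in that assumption are not needed. The original statements allow a larger failure probability, namely $\frac1t+\frac1{dd'}$, plus $\frac cn$ in case (c). As in the original proof, the constant $c$ absorbs the absolute constant $\kappa$.

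## 5. Conclusions and extensions

The validity of the bootstrap for sketched products follows from one interpolation and one moment bound. The type of sketch enters only through the moment bound.

**Extensions.** Proposition 4 below applies to any unbiased sketch with i.i.d. or conditionally i.i.d. rows and enough moments. For example, it covers row sampling with arbitrary probabilities $\pi_l>0$, for which its moment parameter is at most $2\max_l\|A^Te_l\|_\infty\|B^Te_l\|_\infty/\pi_l$. We do not claim that the rate $t^{-1/6}$ is optimal.

# Appendices

**Outline of appendices.** Appendix A reduces the main results to two propositions, which are proved in Appendices B and C. Appendix D contains the three lemmas used in Appendix B.

## Appendix A. Bootstrap approximation

### A.1 Writing the sketching error as a sum of random vectors

Regard $X_i:=A^Ts_is_i^TB-A^TB$ as a vector in $\mathbb R^p$. These vectors are i.i.d. and centered, conditionally on $D$ in case (c):

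* In case (a), $\mathbb E[s_is_i^T]=I_n$.
* In case (b), $\mathbb E[A^Ts_is_i^TB]=\sum_{l:\pi_l>0}A^Te_le_l^TB=A^TB$, because the omitted terms are zero.
* In case (c), $\mathbb E[s_is_i^T|D]=DH^THD/n=I_n$.

Define
$$
W:=\frac1{\sqrt t}\sum_{i=1}^tX_i,\qquad \bar X:=\frac1t\sum_{i=1}^tX_i,\qquad \hat\Sigma:=\frac1t\sum_{i=1}^t(X_i-\bar X)(X_i-\bar X)^T .
$$
For a positive semidefinite matrix $\Gamma$, let $\mathcal G(\Gamma)$ be the law of $\|G\|_\infty$ when $G\sim\mathcal N(0,\Gamma)$. Since $Z_t^\star=\|t^{-1/2}\sum_i\xi_i(X_i-\bar X)\|_\infty$, we have
$$
Z_t=\|W\|_\infty\qquad\text{and}\qquad\mathcal L(Z_t^\star|S)=\mathcal G(\hat\Sigma). \tag{4}
$$

### A.2 Statements of the approximation and moment bounds

**Proposition 4** (Bootstrap approximation). *Let $X_1,\dots,X_t$ be any i.i.d. centered random vectors in $\mathbb R^p$ with $M:=\max_j\|X_{1j}\|_{2\lambda}<\infty$. Then, with probability at least $1-e^{-\lambda}$,*
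$$
d_{\rm LP}\big(\mathcal L(\|W\|_\infty),\mathcal G(\hat\Sigma)\big)\le c\,M^{2/3}\lambda^{1/2}t^{-1/6}.
$$

**Proposition 5** (Moments of the sketches). *For the vectors in Section A.1, we have $M\le c\lambda\nu$ in case (a), and $M\le2\|A\|_F\|B\|_F$ in case (b). In case (c), let $M_D$ be the value of $M$ computed conditionally on $D$. Then $M_D\le c\lambda\nu$ with probability at least $1-e^{-\lambda}$.*

### A.3 Proofs of the main results

**Proof of Theorems 1 and 2.** In view of (4), insert the bounds of Proposition 5 into Proposition 4. In case (c), apply Proposition 4 conditionally on $D$. The total failure probability is at most $2e^{-\lambda}\le1/(dd')$. ∎

**Proof of Corollary 3.** The growth conditions give $\lambda\lesssim\log d\lesssim\log(2t)\lesssim t^{1/16}$. Hence $\lambda^{2/3}\lesssim t^{1/24}$, and
$$
\lambda^{1/2}t^{-1/6}\le\lambda^{7/6}t^{-1/6}\lesssim\sqrt{\log d}\;t^{-1/8}.
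$$
Finally, $x^{2/3}\le h(x)$ for all $x\ge0$, and $\nu\le2\nu\log n$. ∎

## Appendix B. Proof of Proposition 4

Put $\delta:=M^{2/3}\lambda^{1/2}t^{-1/6}$. We may assume $0<\delta<1$, since both laws are point masses at zero when $M=0$, and $d_{\rm LP}$ never exceeds 1.

Let $\Sigma:=\mathbb E[X_1X_1^T]$. By Lemma 8, with probability at least $1-e^{-\lambda}$ the matrix $\hat\Sigma$ belongs to the set of positive semidefinite $\Gamma$ with
$$
\|\Gamma-\Sigma\|_\infty\le cM^2\sqrt{\lambda/t}.
$$
Fix any non-random $\Gamma$ in this set, and let $G\sim\mathcal N(0,\Gamma)$. Given a Borel set $E$, take the function $f$ from Lemma 7. Then Lemmas 6 and 8 give
$$
\begin{aligned}
\mathbb P(\|W\|_\infty\in E)-\mathbb P(\|G\|_\infty\in E^{4\delta})
&\le\mathbb Ef(W)-\mathbb Ef(G)\\
&\le c\,\frac{\lambda}{\delta^2}\,M^2\sqrt{\frac\lambda t}+c\,\frac{\lambda^3}{\delta^4}\,\frac{M^4}t\\
&=c\delta+c\delta^2 .
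\end{aligned}
$$
Thus $d_{\rm LP}(\mathcal L(\|W\|_\infty),\mathcal G(\Gamma))\le c\delta$ for every $\Gamma$ in the set. ∎

## Appendix C. Proof of Proposition 5

The coordinates of $X_1$ are $\langle s_1,a_j\rangle\langle s_1,b_k\rangle-\langle a_j,b_k\rangle$, where $|\langle a_j,b_k\rangle|\le\nu\le\|A\|_F\|B\|_F$.

**Case (a).** By the Cauchy-Schwarz inequality and (1),
$$
\big\|\langle s_1,a_j\rangle\langle s_1,b_k\rangle\big\|_{2\lambda}\le\big\|\langle s_1,a_j\rangle\big\|_{4\lambda}\big\|\langle s_1,b_k\rangle\big\|_{4\lambda}\lesssim\lambda\nu .
$$

**Case (b).** When $s_1=e_l/\sqrt{\pi_l}$, we have
$$
|\langle s_1,a_j\rangle\langle s_1,b_k\rangle|=|A_{lj}B_{lk}|/\pi_l\le N\le\|A\|_F\|B\|_F .
$$

**Case (c).** Whatever the value of $l_1$, the entries of $s_1=DH^Te_{l_1}$ are i.i.d. uniform signs. So case (a) gives the *unconditional* bound $M\le c_0\lambda\nu$, with $c_0$ absolute. Bounding a maximum by a sum,
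$$
\mathbb E\big[M_D^{2\lambda}\big]\le\sum_{j=1}^p\mathbb E|X_{1j}|^{2\lambda}\le p\,(c_0\lambda\nu)^{2\lambda}.
$$
Markov's inequality gives $\mathbb P(M_D>ec_0\lambda\nu)\le pe^{-2\lambda}\le e^{-\lambda}$. ∎

## Appendix D. Technical lemmas

We work in the setting of Proposition 4, with $\Sigma=\mathbb E[X_1X_1^T]$. Let $(X_i')$ be an independent copy of $(X_i)$, and put
$$
Y_i:=\frac{X_i-X_i'}{\sqrt t},\qquad T:=\frac12\sum_{i=1}^tY_iY_i^T .
$$

**Lemma 6** (Interpolation). *Let $G\sim\mathcal N(0,\Gamma)$ with $\Gamma$ non-random, and let $f$ be smooth with $[f]_r<\infty$ for $1\le r\le4$. Then*
$$
|\mathbb Ef(W)-\mathbb Ef(G)|\le[f]_2\big(\mathbb E\|T-\Sigma\|_\infty+\|\Gamma-\Sigma\|_\infty\big)+\frac{[f]_4}t\,\mathbb E\|X_1\|_\infty^4 .
$$

**Proof.** Call the last term $R$, and take $G$ independent of all the $X_i$ and $X_i'$. For $\theta\in[0,\pi/2]$, let $U:=W\sin\theta+G\cos\theta$. Fix $\theta$ and $i$, and consider the random function
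$$
\varphi(u):=\big\langle Y_i,\nabla f\big(U-u\sin(\theta)Y_i\big)\big\rangle,\qquad0\le u\le1 .
$$
Since $X_i'$ is centered and independent of $U$, we have
$$
\mathbb E\varphi(0)=t^{-1/2}\,\mathbb E\langle X_i,\nabla f(U)\rangle.
$$
Differentiation gives
$$
\varphi'(0)=-\sin(\theta)\,\langle Y_iY_i^T,\nabla^2f(U)\rangle\qquad\text{and}\qquad|\varphi'''|\le[f]_4\|Y_i\|_\infty^4 .
$$

Exchanging $X_i$ and $X_i'$ preserves the joint law of all the variables. It turns $(U,Y_i)$ into $(U-\sin(\theta)Y_i,\,-Y_i)$, and so it turns $\varphi(u)$ into $-\varphi(1-u)$. Therefore
$$
\mathbb E\varphi(1)=-\mathbb E\varphi(0)\qquad\text{and}\qquad\mathbb E\varphi'(1)=\mathbb E\varphi'(0).
$$
Take expectations in the trapezoid rule (3), divide by 2, and use $\mathbb E\|Y_i\|_\infty^4\le16t^{-2}\,\mathbb E\|X_1\|_\infty^4$. This yields
$$
\big|\mathbb E\varphi(0)+\tfrac12\mathbb E\varphi'(0)\big|\le\tfrac1{24}[f]_4\,\mathbb E\|Y_i\|_\infty^4\le R/t .
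$$
Summing over $i$, we obtain
$$
\big|\mathbb E\langle W,\nabla f(U)\rangle-\sin(\theta)\,\mathbb E\langle T,\nabla^2f(U)\rangle\big|\le R. \tag{5}
$$

On the Gaussian side, applying (2) conditionally on $W$ gives
$$
\mathbb E\langle G,\nabla f(U)\rangle=\cos(\theta)\,\mathbb E\langle\Gamma,\nabla^2f(U)\rangle. \tag{6}
$$
As $\nabla f$ is bounded, we may differentiate under the expectation. By (5) and (6),
$$
\begin{aligned}
\Big|\frac{d}{d\theta}\mathbb Ef(U)\Big|
&=\big|\cos(\theta)\,\mathbb E\langle W,\nabla f(U)\rangle-\sin(\theta)\,\mathbb E\langle G,\nabla f(U)\rangle\big|\\
&\le\cos(\theta)\big([f]_2\,\mathbb E\|T-\Gamma\|_\infty+R\big).
\end{aligned}
$$
Integrate over $[0,\pi/2]$, and apply the triangle inequality to $\|T-\Gamma\|_\infty$. ∎

**Lemma 7** (Smoothing). *For every Borel set $E\subset\mathbb R$ and $\delta>0$, there is a smooth function $f$ on $\mathbb R^p$ such that*
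$$
1\{\|x\|_\infty\in E\}\le f(x)\le1\{\|x\|_\infty\in E^{4\delta}\}
$$
*and $[f]_r\lesssim\lambda^{r-1}/\delta^r$ for $1\le r\le4$.*

**Proof.** Fix a smooth probability density $\rho$ supported in $[-1,1]$, and let $g$ be the convolution of $1_{E^{2\delta}}$ with $\delta^{-1}\rho(\cdot/\delta)$. Then $1_{E^\delta}\le g\le1_{E^{3\delta}}$ and $|g^{(k)}|\lesssim\delta^{-k}$ for $k\le4$. With $\beta:=\lambda/\delta$, define
$$
Q(x):=\sum_{j=1}^p\big(e^{\beta x_j}+e^{-\beta x_j}\big),\qquad F(y):=g(\beta^{-1}\log y),\qquad f:=F\circ Q .
$$
Since $\log(2p)\le\lambda$, we have $\|x\|_\infty\le\beta^{-1}\log Q(x)\le\|x\|_\infty+\delta$. This proves the two indicator bounds.

Now let $1\le m\le4$. By induction, $y^mF^{(m)}(y)$ is a linear combination, with absolute coefficients, of the terms $\beta^{-k}g^{(k)}(\beta^{-1}\log y)$ for $1\le k\le m$. Since $\beta\delta=\lambda\ge1$, it follows that $y^m|F^{(m)}(y)|\lesssim1/\lambda$. Also, the mixed partial derivatives of $Q$ vanish, so the absolute values of its partial derivatives of order $k$ sum to at most $\beta^kQ$.

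By the chain rule, $\partial_{j_1}\cdots\partial_{j_r}f$ is a sum over the partitions of $\{1,\dots,r\}$. A partition with $m$ blocks contributes $F^{(m)}(Q)$ times one derivative of $Q$ for each block. Summed in absolute value over $j_1,\dots,j_r$, this contribution is at most $|F^{(m)}(Q)|\,\beta^rQ^m\lesssim\beta^r/\lambda=\lambda^{r-1}/\delta^r$. ∎

**Lemma 8** (Moment bounds). *We have $\mathbb E\|X_1\|_\infty^4\lesssim M^4$ and $\mathbb E\|T-\Sigma\|_\infty\lesssim M^2\sqrt{\lambda/t}$. Also, with probability at least $1-e^{-\lambda}$,*
$$
\|\hat\Sigma-\Sigma\|_\infty\le cM^2\sqrt{\lambda/t}.
$$

**Proof.** For any $m\le p^2$ random variables and any $r\ge\lambda$, bounding a maximum by a sum gives
$$
\Big\|\max_{j\le m}|V_j|\Big\|_r\le m^{1/r}\max_j\|V_j\|_r\le e^2\max_j\|V_j\|_r. \tag{7}
$$
Taking $r=2\lambda\ge4$ proves the first claim.

Next, let $V_1,\dots,V_t$ be i.i.d. scalars with average $\bar V$, let $\epsilon_i$ be independent uniform signs, and let $r\ge2$. Symmetrization, inequality (1) applied conditionally on the $V_i$, and the triangle inequality in $L_{r/2}$ give
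$$
\|\bar V-\mathbb EV_1\|_r\le\frac2t\Big\|\sum_i\epsilon_iV_i\Big\|_r\lesssim\frac{\sqrt r}t\Big\|\sum_iV_i^2\Big\|_{r/2}^{1/2}\le\sqrt{\frac rt}\,\|V_1\|_r. \tag{8}
$$
The quantities $T_{jk}$ and $\hat\Sigma_{jk}+\bar X_j\bar X_k$ are the averages over $i$ of
$$
\tfrac12(X_{ij}-X'_{ij})(X_{ik}-X'_{ik})\qquad\text{and}\qquad X_{ij}X_{ik},
$$
respectively. Both summands have mean $\Sigma_{jk}$, and by Cauchy-Schwarz their $L_\lambda$ norms are at most $2M^2$. Moreover, using (8) on one factor and the triangle inequality on the other,
$$
\|\bar X_j\bar X_k\|_\lambda\le\|\bar X_j\|_{2\lambda}\|\bar X_k\|_{2\lambda}\lesssim M\sqrt{\lambda/t}\cdot M .
$$
So by (8), every entry of $T-\Sigma$ and of $\hat\Sigma-\Sigma$ has $L_\lambda$ norm at most $cM^2\sqrt{\lambda/t}$. By (7), the same is true of $\|T-\Sigma\|_\infty$ and $\|\hat\Sigma-\Sigma\|_\infty$. This proves the second claim. The third follows from Markov's inequality, in the form $\mathbb P(|V|>e\|V\|_\lambda)\le e^{-\lambda}$. ∎
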